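# Stable Cosparse Recovery with an Arbitrary Analysis Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_q$-analysis minimization, $0<q\le1$, with no assumption on the rank or the condition number of the analysis operator. We first extend the stable recovery theorem of Zhang, Qian, Gong and Zhou to all operators. We then show, for each individual operator, that one geometric function gives both a sufficient and a necessary number of Gaussian measurements. The constants are absolute, so the result remains valid as $q\to0$. The same function gives the best error bound that any decoder can attain. As applications, we determine the sample complexity up to constants independent of $q$ for all invertible diagonal operators and for finite differences of every order.

## 1 Introduction

Many problems in statistics and signal processing lead to the linear model
$$y=X\beta+\zeta,\qquad \|\zeta\|_2\le\varepsilon, \tag{1}$$
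where $X\in\mathbb R^{m\times d}$ and $D\beta$ is nearly sparse for a known operator $D\in\mathbb R^{n\times d}$. The $\ell_q$-analysis estimate $\hat\beta$ solves
$$\min_{x}\ \|Dx\|_q^q\quad\text{s.t.}\quad\|y-Xx\|_2\le\varepsilon. \tag{2}$$

Let $\sigma_s(\beta)$ be the sum of $|(D\beta)_i|^q$ over all but the $s$ largest entries in modulus. Zhang, Qian, Gong and Zhou [1, Theorem 1] gave the bounds
$$\|\hat\beta-\beta\|_2^q\le C_1\varepsilon^q+C_2\frac{\sigma_s(\beta)}{s^{1-q/2}},\qquad \|D\hat\beta-D\beta\|_q^q\le C_3\varepsilon^q+C_4\sigma_s(\beta). \tag{3}$$
They assume that $D$ has full column rank, with condition number $\kappa$. Their hypothesis on $X$ can be written as
$$0<\gamma:=\frac{1+\delta_M}{1-\delta_{s+M}}<\kappa^{-q}\big(\kappa^{-q}\rho^{1-q/2}-1\big),\qquad \rho=M/s, \tag{4}$$
where $\delta_k$ is a restricted $q$-isometry constant.

This excludes total variation and trend filtering, whose operators have a kernel. It also leaves open how many measurements a given operator really needs. This paper makes three contributions.

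- We prove stable recovery for every $D$, under a hypothesis implied by (4) (Theorem 1).
- Our main result (Theorem 2) gives sufficient **and necessary** numbers of Gaussian measurements for every $D$, $s$ and $q$, in terms of a single function $H$ and absolute constants. It also shows that the resulting $\ell_2$ approximation bound is optimal among all decoders.
- We evaluate the answer for diagonal operators (Theorem 3) and finite differences (Theorem 4). For example, one-dimensional $\ell_q$ total variation needs exactly the order $s^{1-q/2}d^{q/2}$ of measurements.

### 1.1 Related Work

Candès et al. [2] treated $q=1$ and tight frames. Kabanava and Rauhut [3] gave Gaussian bounds for general frames. For $D=I$, Chartrand and Staneva [4] showed that $O(s+qs\log(d/s))$ measurements suffice.

The closest work is that of Lin and Li [5]. For $D$ of full column rank, they showed that
$$m\ge C_1(q)\,\kappa^{\frac{2q}{2-q}}s+qC_2(q)\,\kappa^{\frac{4q}{2-q}}s\log(n/s) \tag{5}$$
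suffices, with bounded $C_1(q),C_2(q)$. These are sufficient conditions only. The bound (5) follows from Theorem 2 up to constants, and it can exceed the true requirement by an arbitrarily large factor (Remark 1).

For $q=1$ and one fixed signal, convex geometry gives a sharp transition [6]; see [7] for estimates in the analysis model. That argument needs a convex descent cone, which is not available for $q<1$. For one-dimensional total variation with $q=1$, Cai and Xu [8] showed that order $\sqrt{sd}\log d$ measurements suffice and order $\sqrt{sd}$ are necessary. Theorem 4 closes this gap and covers every $q$ and every order. We know of no earlier two-sided result for arbitrary $D$ and $q<1$.

Several ideas in the proofs come from elsewhere. The dichotomy in Theorem 1 is the robust width argument of [9]. Upper bounds for random sections of quasi-convex bodies go back to [10]. Lemma 2 is a quotient property in the sense of [11, 12]. Its first case combines the Dvoretzky–Milman estimate with successive approximation, a standard device for quasi-normed spaces [13].

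Lemma 1 adapts the second moment proof of the Marstrand–Mattila slicing theorems [14]. To make it independent of the dimension, we use posterior resampling (the Nishimori identity). Subgaussian measures play a related role in discrepancy theory [15]. Section 4.2 uses weighted sparsity [16] and Birman–Solomyak partitions [17].

## 2 Notation and Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and in particular do not depend on $q$. We write $\asymp$ for equality up to such constants. A Gaussian vector or matrix has independent $N(0,1)$ entries. The closed Euclidean ball is $B(u,r)$, and $D_S$ keeps the rows of $D$ indexed by $S$. Put
$$f(x)=\|Dx\|_q^q,\qquad G_s=\max_{|S|\le s,\ \|x\|_2\le1}\|D_Sx\|_q^q\le s^{1-q/2}\sigma_{\max}(D)^q,$$
$$\Delta(\beta,h)=2\sigma_s(\beta)+\big(f(\beta+h)-f(\beta)\big)_+ .$$
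The function $f$ is subadditive and $q$-homogeneous. If $\hat\beta$ solves (2), then $\Delta(\beta,\hat\beta-\beta)=2\sigma_s(\beta)$. The second term of $\Delta$ allows for inexact minimization.

Let $S$ index the $s$ largest entries of $D\beta$. The triangle inequality gives $\|D_{S^c}h\|_q^q\le\Delta(\beta,h)+\|D_Sh\|_q^q$. Hence
$$\sigma_s(h)\le\Delta(\beta,h)+G_s\|h\|_2^q,\qquad f(h)\le\Delta(\beta,h)+2G_s\|h\|_2^q. \tag{6}$$

As in [1, 5], $\delta_k$ is the least $\delta$ with $(1-\delta)\|u\|_2^q\le\|Xu\|_q^q\le(1+\delta)\|u\|_2^q$ for all $u=D^+z$, $\|z\|_0\le k$.

For compact $K\subset\mathbb R^d$, let $w(K)=\mathbb E\max_{v\in K}\langle g,v\rangle$ be its Gaussian width. Let $P(K,a)$ be the largest size of a subset of $K$ whose mutual distances exceed $a$. We use the following standard facts [18, 19].

- **Concentration.** An $A$-Lipschitz function of a Gaussian vector exceeds its mean by more than $Au$ with probability at most $e^{-u^2/2}$.
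- **Sudakov's inequality.** $w(K)\ge ca\sqrt{\log P(K,a)}$.
- **Small balls.** For Gaussian $g\in\mathbb R^m$, $\ \mathbb P(\|g\|_2\le a\sqrt m)\le(a\sqrt e)^m$.
- **Chevet–Gordon inequalities.** If $K\subset B(0,1)$ and $X$ is Gaussian, each of the following holds with probability at least $1-e^{-u^2/2}$:
$$\max_{v\in K}\|Xv\|_2\le w(K)+\sqrt m+u,\qquad \min_{\|y\|_2=1}\max_{v\in K}\langle y,Xv\rangle\ge w(K)-\sqrt m-u. \tag{7}$$

## 3 Main Results

Two quantities, both independent of $X$, take the place of the condition number.

**Definition 1 (stability).** Let $L\ge1$. The matrix $X$ is *$L$-stable* if $f(h)\le L\Delta(\beta,h)$ for all $\beta\in\mathbb R^d$ and $h\in\ker X$. The number $b_L$ is the least $b\ge0$ such that
$$f(h)\le L\Delta(\beta,h)+b\|h\|_2^q\qquad\text{for all }\beta,h\in\mathbb R^d. \tag{8}$$

Thus $L$-stability is the second bound in (3) for $\varepsilon=0$, with $C_4=2L$ and inexact minimization allowed. By (6), $b_L\le2G_s$. If $b_L=0$, every $X$ is $L$-stable.

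**Definition 2 (complexity function).** Let $\eta=e^{-3/q}$. For $t>0$ put
$$K(t)=\{x:\ f(x)\le t,\ \|x\|_2\le1\},\qquad H(t)=q\log P\big(K(t),\eta^2\big)+\eta^2\,w\big(K(t)\big)^2 .$$

The function $H$ is positive and nondecreasing. By comparing volumes,
$$H(t)\ge6N\quad\text{if $K(t)$ contains the unit ball of an $N$-dimensional subspace.} \tag{9}$$

**Theorem 1.** *Let $D$ be arbitrary, $L\ge1$ and $\tau,\alpha>0$. Suppose that $\|Xh\|_2\ge\alpha\|h\|_2$ on*
$$\mathcal A=\big\{h:\ f(h)\le(b_L+L\tau)\|h\|_2^q,\ \ \sigma_s(h)\le(G_s+\tau)\|h\|_2^q\big\}.$$
*Then every feasible point $\hat\beta$ of (2) satisfies, with $\Delta=\Delta(\beta,\hat\beta-\beta)$,*
$$\|\hat\beta-\beta\|_2^q\le\Big(\frac{2\varepsilon}\alpha\Big)^q+\frac\Delta\tau,\qquad f(\hat\beta-\beta)\le b_L\Big(\frac{2\varepsilon}\alpha\Big)^q+\Big(L+\frac{b_L}\tau\Big)\Delta .$$
*If $D$ has full column rank, the hypothesis holds for some $\tau,\alpha>0$ whenever $0<\gamma<\kappa^{-q}\rho^{1-q/2}-1$.*

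*Proof.* Let $h=\hat\beta-\beta$, so that $\|Xh\|_2\le2\varepsilon$. If $h\in\mathcal A$, then $\|h\|_2\le2\varepsilon/\alpha$. Otherwise (8) or (6) gives $\tau\|h\|_2^q<\Delta$. This proves the first bound, and (8) then gives the second.

For the last claim, take any $h$ and sort $z=Dh$ by decreasing modulus into a block $T_0$ of size $s$ and blocks $T_1,T_2,\dots$ of size $M$. Comparing each block with the preceding one gives
$$\sum_{j\ge2}\|D^+z_{T_j}\|_2^q\le E:=\sigma_{\min}(D)^{-q}M^{q/2-1}\sigma_s(h).$$
For $u=D^+z_{T_0\cup T_1}$ we get $\|h\|_2^q\le\|u\|_2^q+E$ and $(1-\delta_{s+M})\|u\|_2^q\le\|Xh\|_q^q+(1+\delta_M)E$. Take $\tau=\tau_0s^{1-q/2}\sigma_{\max}(D)^q$. For $h\in\mathcal A$,
$$\|h\|_2^q\le\frac{m^{1-q/2}\|Xh\|_2^q}{1-\delta_{s+M}}+(1+\gamma)(1+\tau_0)\kappa^q\rho^{q/2-1}\|h\|_2^q .$$
The last coefficient is less than one when $\tau_0$ is small. ∎

So (3) holds even after the right side of (4) is multiplied by $\kappa^q$. The main result says that for Gaussian matrices Theorem 1 loses only constants, whatever the operator.

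**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $D\in\mathbb R^{n\times d}$, $0<q\le1$, $s\ge1$ and $L\ge1$ be arbitrary, and let $X\in\mathbb R^{m\times d}$ be Gaussian.*

**(a) Sufficiency.** *Let $t>0$, $t\ge b_L$ and $m\ge2H(4e^6t)$. With probability at least $1-2e^{-m/2}$, for all $\beta,\zeta$ in (1) and all feasible $\hat\beta$,*
$$\|\hat\beta-\beta\|_2^q\le e^3\Big(\frac{2\varepsilon}{\sqrt m}\Big)^q+\frac{L\Delta}{t},\qquad f(\hat\beta-\beta)\le e^3b_L\Big(\frac{2\varepsilon}{\sqrt m}\Big)^q+2L\Delta .$$
*In particular, $X$ is $2L$-stable. One may always take $L=1$ and any positive $t\ge2G_s$.*

**(b) Necessity for stability.** *If $b_L>0$, then*
$$\mathbb P(X\text{ is $L$-stable})\le\frac{Cm}{H(cb_L/L)}.$$

**(c) Necessity for exact recovery.** *Fix $\beta$ with $D\beta\ne0$ and let $\varepsilon=0$. Then*
$$\mathbb P\big(\beta\text{ solves (2)}\big)\le\frac{Cm}{H\big(cf(\beta)/\|\beta\|_2^q\big)}.$$

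**(d) Optimality of the error bound.** *Let $t>0$ and $t\ge\min_{\|x\|_2=1}f(x)$. With probability at least $1-Cm/H(t)$, no map $\mathcal D:\mathbb R^m\to\mathbb R^d$ satisfies $\|\mathcal D(X\beta)-\beta\|_2^q\le c\,\sigma_s(\beta)/t$ for all $\beta$.*

The proof is in Section 4.1. For bounded $L$, parts (a) and (b) differ only by constant factors in $m$, in the stability constant and in the argument of $H$. When $q$ is fixed, the last of these can be absorbed into $m$.

**Corollary 1.** *Let $b_L>0$ and $W_L=w(K(b_L))^2$. If $m\ge C_qW_L$, then $X$ is $2L$-stable with probability at least $1-2e^{-m/2}$. For every $m$, it is $L$-stable with probability at most $C_qL^{2/q}m/W_L$.*

*Proof.* Sudakov's inequality gives $H(t)\asymp_qw(K(t))^2$. Moreover $K(At)\subset A^{1/q}K(t)$ for $A\ge1$. Apply (a) and (b). ∎

For operators with sparse rows and columns, the simpler constant $G_s$ can replace $b_L$. Let $m^*$ be the least $m$ for which, with probability at least $1/2$, every $\beta$ with $\|D\beta\|_0\le s$ is the unique solution of (2) with $\varepsilon=0$.

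**Corollary 2.** *Suppose that $D\ne0$ has at most $k$ nonzero entries in each row and each column, and that $s\ge k^2$. Then*
$$cH(cG_s/k^2)\le m^*\le3H(8e^6G_s).$$
*In particular, $m^*\asymp_{q,k}w(K(G_s))^2$.*

*Proof.* Put $s'=\lfloor s/k^2\rfloor$. Keeping the $s'$ largest terms shows that $G_{s'}\ge(s'/s)G_s\ge G_s/(2k^2)$. Take $S,x$ attaining $G_{s'}$, and set to zero the coordinates of $x$ that the rows in $S$ do not use. The resulting vector $\beta$ has $\|D\beta\|_0\le k^2s'\le s$ and
$$G_s/(2k^2)\le f(\beta)/\|\beta\|_2^q\le G_s.$$
Part (c) gives the lower bound. Also $H(G_s)\ge6$ by (9), so part (a) with $L=1$ and $t=2G_s$ gives the upper bound. The last claim follows as in Corollary 1. ∎

## 4 Benefits and Limits of Nonconvex $\ell_q$-analysis Minimization

We first prove Theorem 2. We then compute how much is gained by lowering $q$ for two families of operators.

### 4.1 Sample Complexity

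The lower bounds rest on the following slicing lemma, whose constants do not depend on the dimension.

**Lemma 1.** *Let $\mu$ be a probability measure on a compact set $T\subset B(0,1)$. Suppose that $\mu(B(u,r))\le(4r)^\Lambda$ for all $u$ and all $r>0$. Let $\Gamma\in\mathbb R^{k\times d}$ be Gaussian, $k\ge0$. With probability at least $1-C(k+1)/\Lambda$,*
$$w\big((T-T)\cap\ker\Gamma\big)\ge c\sqrt\Lambda .$$

*Proof.* By enlarging $C$, we may assume that $(k+1)/\Lambda$ is below a small absolute constant.

*Step 1: a well spread measure on $T-T$.* Let $\xi\sim\mu$ and $Y=\sqrt\Lambda\,\xi+g$, where $g$ is an independent Gaussian vector. Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y$, and put $Z=\xi-\xi'$.

The pair $(\xi',Y)$ has the law of $(\xi,Y)$, so $g'=Y-\sqrt\Lambda\,\xi'$ is Gaussian. Since $Z=(g'-g)/\sqrt\Lambda$, a union bound gives, for every unit vector $u$,
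$$\mathbb P(|\langle Z,u\rangle|\ge a)\le2e^{-\Lambda a^2/8}. \tag{10}$$

Put $\ell_x(y)=\exp(\sqrt\Lambda\langle x,y\rangle-\Lambda\|x\|_2^2/2)$ and $\ell=\int\ell_x\,d\mu(x)$. Jensen's inequality gives $\ell(y)\ge\exp(\sqrt\Lambda\langle\bar x,y\rangle-\Lambda/2)$, where $\bar x=\mathbb E\xi$. The density of $(\xi,\xi')$ with respect to $\mu\otimes\mu$ is therefore
$$\mathbb E_g\frac{\ell_x(g)\ell_{x'}(g)}{\ell(g)}\le e^{\Lambda/2}\,\mathbb E\,e^{\sqrt\Lambda\langle x+x'-\bar x,\,g\rangle}\le e^{5\Lambda}.$$
Hence, for every ball,
$$\mathbb P\big(Z\in B(u,r)\big)\le(e^7r)^\Lambda. \tag{11}$$
In particular, $\mathbb P(\|Z\|_2\ge e^{-8})\ge1/2$. Let $\nu$ be the law of $Z/\|Z\|_2$ conditioned on this event. It is carried by the compact set
$$\Theta=\{z/\|z\|_2:\ z\in T-T,\ \|z\|_2\ge e^{-8}\}.$$

*Step 2: overlaps.* For unit vectors put $R(v,u)=-\log(1-\langle v,u\rangle^2)\in[0,\infty]$. We claim that, with $\Lambda_1=c\Lambda$,
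$$\nu\{v:R(v,u)\ge x\}\le4e^{-\Lambda_1x}\qquad(x\ge0).$$
If $x\le80$, the event forces $\langle v,u\rangle^2\ge1-e^{-x}\ge x/81$, and (10) applies.

If $x>80$, put $r=e^{-x/2}$. The event forces $Z$ to lie within $2r$ of the segment $[-2u,2u]$. That region is covered by at most $3/r$ balls of radius $3r$. By (11), the conditional probability is at most $(6/r)(3e^7r)^\Lambda\le r^{\Lambda/2}$, since $\Lambda\ge8$. This proves the claim.

Integrating the tail gives
$$\iint e^{\lambda R}\,d\nu\,d\nu\le1+8\lambda/\Lambda_1\qquad(0\le\lambda\le\Lambda_1/2). \tag{12}$$

*Step 3: slicing.* For $j\ge1$ put $\phi_j(v)=(1+j)^{k/2}e^{-j\|\Gamma v\|_2^2/2}$ and $d\nu_j=\phi_j\,d\nu$. For unit vectors $v,v'$, Gaussian integration gives
$$\mathbb E\phi_j(v)=1,\qquad \mathbb E\phi_j(v)\phi_j(v')=\Big(1-\frac{j^2\langle v,v'\rangle^2}{(1+j)^2}\Big)^{-k/2}\le e^{kR(v,v')/2}.$$
By (12), the mass $\nu_j(\Theta)$ has mean one and variance at most $4k/\Lambda_1$. Since $k\le\Lambda_1/2$, we also have
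$$\mathbb E\,\nu_j^{\otimes2}\{R>1\}\le e^{-\Lambda_1/4}\iint e^{\Lambda_1R/2}\,d\nu\,d\nu\le5e^{-\Lambda_1/4}.$$
By the inequalities of Chebyshev and Markov, the event
$$\nu_j(\Theta)\ge\tfrac12,\qquad \nu_j^{\otimes2}\{R>1\}\le e^{-\Lambda_1/8}$$
has probability at least $1-C(k+1)/\Lambda$. By the reverse Fatou lemma, it occurs for infinitely many $j$ with at least the same probability.

Fix such a $\Gamma$. Normalize these measures $\nu_j$ and take a weak limit point $\nu_\infty$. It is carried by $\Theta\cap\ker\Gamma$, because $\phi_j\to0$ uniformly on $\{\|\Gamma v\|_2\ge a\}$ for each $a>0$. The set $\{R>1\}$ is open, so $\nu_\infty^{\otimes2}\{R>1\}\le4e^{-\Lambda_1/8}$.

Draw $\lfloor e^{\Lambda_1/16}/2\rfloor$ independent points from $\nu_\infty$. With probability at least $1/2$, every pair has $R\le1$. These points are directions of vectors in $(T-T)\cap\ker\Gamma$ of length at least $e^{-8}$. The mutual distances of those vectors are at least $e^{-8}e^{-1/2}$. Sudakov's inequality completes the proof. ∎

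The next lemma shows that, with fewer than $cH(t)$ measurements, the data of any fixed unit vector can be reproduced at cost $O(t)$.

**Lemma 2.** *Fix a unit vector $x$ and $t>0$, and let $X\in\mathbb R^{m\times d}$ be Gaussian. With probability at least $1-Cm/H(t)$, there is a vector $v$ with*
$$Xv=Xx,\qquad f(v)\le4e^9t,\qquad\|v\|_2\le\tfrac12 .$$

*Proof.* Write $K=K(t)$, $H=H(t)$ and $w=w(K)$. We may assume that $m/H$ is below a small absolute constant. One of the two terms of $H$ is at least $H/2$.

*Case 1: $\eta^2w^2\ge H/2$.* Take $u=\sqrt H/4$, so that $\sqrt m+u\le\eta w$. With probability at least $1-3e^{-H/32}$, both inequalities in (7) hold and $\|Xx\|_2\le\eta w$.

On this event, for every $y\ne0$ there is $v'\in K$ with
$$\langle y,Xv'\rangle\ge(1-\eta)w\|y\|_2,\qquad\|Xv'\|_2\le(1+\eta)w.$$
The orthogonal projection $aXv'$ of $y$ onto the line through $Xv'$ satisfies
$$0\le a\le2\|y\|_2/w,\qquad\|y-aXv'\|_2\le2\sqrt\eta\,\|y\|_2 .$$
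Start from $y=Xx$ and repeat this step on the residual. We obtain $v=\sum_{j\ge0}a_jv_j$ with $Xv=Xx$, $v_j\in K$ and $0\le a_j\le2\eta(2\sqrt\eta)^j$.

Since $(2\eta)^q<1/4$ and $(2\sqrt\eta)^q<1/2$, we have $\sum a_j\le\sum a_j^q\le1/2$. Hence $f(v)\le t/2$ and $\|v\|_2\le1/2$.

*Case 2: $N:=P(K,\eta^2)\ge e^{H/(2q)}$.* Put $\chi=\eta^3$ and $\Lambda=H/72$, so that $N\ge\chi^{-4\Lambda}$. Choose $N$ points of $K$ with mutual distances greater than $\eta^2\ge20\chi$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on these points, and let $\mu_0$ be the law of $\sum_j\chi^j\xi_j$. On its compact support $T_0$ we have $\|\cdot\|_2\le2$ and $f\le2t$.

Two sums that first differ at index $j$ are more than $2\chi^{j+1}$ apart. So a ball of radius $\chi^j$ has mass at most $N^{-j}$. Applying this with $\chi^{j+1}<r\le\chi^j$ and $j\ge1$ gives
$$\mu_0(B(u,r))\le r^{2\Lambda}\qquad(0<r\le\chi).$$

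Now maximize $\mu_0(B(u,r))/r^\Lambda$ over all balls. The ball $B(0,2)$ gives $2^{-\Lambda}$, and radii below $\chi$ or above $2$ give less. By upper semicontinuity, the maximum is attained at some $B(u_0,r_0)$ with $r_0\ge\chi$.

Restrict $\mu_0$ to this ball, normalize it, and apply the map $z\mapsto(z-u_0)/r_0$. This gives a probability measure $\mu$ on a compact set $T\subset B(0,1)$. By maximality, and because $r_0^{-q}\le e^9$,
$$\mu(B(u,r))\le r^\Lambda\ \text{ for all balls},\qquad f\le4e^9t\ \text{ on }T-T. \tag{13}$$

Let $\Pi$ be the orthogonal projection onto $x^\perp$. For $r\le1$, the set $B(0,1)\cap\Pi^{-1}B(u,r)$ is covered by at most $2/r$ balls of radius $2r$. Its $\mu$-mass is thus at most $(2/r)(2r)^\Lambda\le(4r)^{\Lambda-1}$. So Lemma 1 applies to $\Pi T$, with exponent $\Lambda-1$.

Realize $X$ as $yx^\top+\tilde X\Pi$, where $y=Xx$ and $\tilde X$ are independent and Gaussian. Choose an orthogonal matrix $U$, depending only on $y$, with $Uy=\|y\|_2e_1$. Then $U\tilde X$ is Gaussian. Call its first row $g_1$, and let $\Gamma$ consist of its other rows.

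We discard three events, of total probability at most $Cm/\Lambda$.

1. By Lemma 1, we may assume that $E=\Pi(T-T)\cap\ker\Gamma$ has width at least $c\sqrt\Lambda$.
2. Since $E\subset B(0,2)$ is independent of $g_1$, concentration lets us assume that $\langle g_1,z\rangle\ge c\sqrt\Lambda/2$ for some $z\in E$.
3. By Markov's inequality, we may assume that $6\|y\|_2\le c\sqrt\Lambda/2$.

Write $z=\Pi v'$ with $v'\in T-T$. Since $\Gamma z=0$,
$$Xv'=\lambda y,\qquad\lambda=\frac{\langle g_1,z\rangle}{\|y\|_2}+\langle x,v'\rangle\ge6-2=4 .$$
By (13), the vector $v=v'/\lambda$ has the required properties. ∎

**Proof of Theorem 2.** (a) Let $\mathcal N$ be a maximal subset of $\{h:\|h\|_2=1,\ f(h)\le2t\}$ with mutual distances greater than $\eta^2$. Then $|\mathcal N|\le e^{m/(2q)}$. For a fixed unit vector $u$,
$$\mathbb P(\|Xu\|_2\le2\eta\sqrt m)\le(2\sqrt e\,\eta)^m\le e^{-m/q}.$$
Put $K'=K(4e^6t)$, so that $\eta\,w(K')\le\sqrt{m/2}$. By a union bound and (7), with probability at least $1-2e^{-m/2}$,
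$$\min_{u\in\mathcal N}\|Xu\|_2\ge2\eta\sqrt m,\qquad\max_{v\in\eta^2K'}\|Xv\|_2\le\eta^2\big(w(K')+2\sqrt m\big)\le\eta\sqrt m .$$
Every unit vector $h$ with $f(h)\le2t$ is within $\eta^2$ of some $u\in\mathcal N$. As $f(h-u)\le4t$, we have $h-u\in\eta^2K'$. Therefore $\|Xh\|_2\ge\eta\sqrt m$. Apply Theorem 1 with $\tau=t/L$ and $\alpha=\eta\sqrt m$.

(b) By the definition of $b_L$ and homogeneity, there are $\beta$ and a unit vector $x$ with $f(x)-L\Delta(\beta,x)>b_L/2$. Apply Lemma 2 with $t=b_L/(16e^9L)$, so that $f(v)\le b_L/(4L)$. Then $h=x-v$ lies in $\ker X$, and subadditivity gives
$$f(h)-L\Delta(\beta,h)>b_L/2-(1+L)f(v)\ge0 .$$
So $X$ is not $L$-stable.

(c) Apply Lemma 2 to $x=\beta/\|\beta\|_2$ with $t=f(x)/(8e^9)$. The vector $\|\beta\|_2v$ is feasible, and its objective value is at most $f(\beta)/2$.

(d) Apply Lemma 2 to a unit vector $x$ with $f(x)\le t$. Then $h=x-v\in\ker X$ has $\|h\|_2\ge1/2$ and $\sigma_s(h)\le f(h)\le Ct\|h\|_2^q$. The signals $h$ and $-h$ give the same data, so every decoder errs by at least $\|h\|_2$ on one of them. Take $c<1/C$. ∎

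### 4.2 Range of Cosparsity

We now compute $m^*$ as a function of $s$, and hence the range of cosparsity that $m$ measurements can handle.

Both computations use the following bound. Suppose that $K\subset B(0,1)$ lies within $\eta^2/4$ of a union of $J$ subspaces of dimension at most $N$. Projecting a separated set onto the nearest subspaces and comparing volumes gives $P(K,\eta^2)\le J(1+4/\eta^2)^N$. Therefore
$$q\log P(K,\eta^2)\le q\log J+8N. \tag{14}$$

Given weights $\pi_i>0$, write $\pi(S)=\sum_{i\in S}\pi_i$ and
$$\mathcal F_W=\{S:\pi(S)\le W\},\qquad k_W=\max_{S\in\mathcal F_W}|S|,\qquad\Phi(W)=k_W+q\log|\mathcal F_W| .$$
Suppose that $\pi(S)\le AW$ and that each element of $S$ has weight at most $W$. Greedy filling then splits $S$ into at most $2A+1$ members of $\mathcal F_W$, because any two consecutive parts together weigh more than $W$.

**Lemma 3.** *Let $A\ge1$, let $0<\pi_i\le W$ for all $i$, and let $\Psi$ have operator norm at most one. Suppose that every $x\in K(t)$ equals $\Psi z$ for some $z$ with $\sum_i\pi_i^{1-q/2}|z_i|^q\le AW^{1-q/2}$. Then $H(t)\le C_A\Phi(W)$.*

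*Proof.* Put $p_i=\pi_i/W$ and $u_i=|z_i|/\sqrt{p_i}$, so that $\sum p_iu_i^q\le A$. Let $a=\eta^4/(16A)$ and $S=\{i:u_i>a\}$. Then
$$\sum_{i\in S}p_i\le16e^{12}A^2,\qquad\|z_{S^c}\|_2^2\le Aa^{2-q}\le\eta^4/16,\qquad\sum_{i\notin S}p_iu_i\le A .$$
So $S$ is a union of $N$ members of $\mathcal F_W$, where $N\ge2$ depends only on $A$. Let $\mathcal V$ be the family of spaces $\Psi\mathbb R^{S'}$, where $S'$ ranges over all such unions. It has at most $|\mathcal F_W|^N$ members, each of dimension at most $Nk_W$. Now (14) bounds the first term of $H(t)$.

For the width, order $S^c$ by decreasing $u_i$. Cut it into blocks $S_0,S_1,\dots$, closing a block once its $p$-weight reaches one. Each block is a union of two members of $\mathcal F_W$, and
$$\|z_{S_{j+1}}\|_2\le\sqrt2\sum_{i\in S_j}p_iu_i.$$
Also $\|\Psi z_S\|_2\le2$ and $\|z_{S_0}\|_2\le1$. Thus $x$ is a sum of vectors from spaces in $\mathcal V$ whose norms add up to at most $3+2A$. By concentration and a union bound,
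$$w(K(t))\le(3+2A)\,\mathbb E\max_{V\in\mathcal V}\|\mathrm{proj}_Vg\|_2\le C_A\big(\sqrt{k_W}+\sqrt{\log|\mathcal F_W|}\big).$$
Since $\eta^2\le q$, the lemma follows. ∎

**Theorem 3.** *Let $D$ be diagonal and invertible. Put $\pi_i=|D_{ii}|^{2q/(2-q)}$, and let $W$ be the sum of the $s$ largest $\pi_i$. For $C\le s\le d$ and all $0<q\le1$,*
$$m^*\asymp\max\{|S|:\pi(S)\le W\}+q\log\#\{S:\pi(S)\le W\}.$$

*Proof.* By Hölder's inequality, the maximum of $f$ over unit vectors supported on $S$ is $\pi(S)^{1-q/2}$. So $G_s=W^{1-q/2}$. Corollary 2 and Lemma 3 with $\Psi=I$ give the upper bound.

For the lower bound, Corollary 2 gives $m^*\ge cH(c_0G_s)$ with an absolute $c_0<1$. Put $\theta=c_0^2$ and $V=\theta W$. The set $K=K(c_0G_s)$ contains every vector of $B(0,1)$ supported on a member of $\mathcal F_V$. By (9), $H(c_0G_s)\ge6k_V$.

For $S\in\mathcal F_V$, let $x_S=\sum_{i\in S}\sqrt{\pi_i/V}\,e_i\in K$. Since $\|x_S-x_{S'}\|_2^2=\pi(S\triangle S')/V$, each of these vectors is within $2^{-1/2}$ of at most $|\mathcal F_{V/2}|$ of them. The map $(S,S')\mapsto S\cup S'$ shows that $|\mathcal F_{V/2}|^2\le4^{k_V}|\mathcal F_V|$. Hence
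$$P(K,\eta^2)\ge|\mathcal F_V|/|\mathcal F_{V/2}|\ge2^{-k_V}|\mathcal F_V|^{1/2}.$$
Together these bounds give $\Phi(V)\le3H(c_0G_s)$.

If $s>1/\theta$, fewer than $1/\theta$ indices have $\pi_i>V$, and so $k_V\ge1$. Each member of $\mathcal F_W$ consists of some of these indices and at most $2/\theta+1$ members of $\mathcal F_V$. Thus $\Phi(W)\le C\Phi(V)$. ∎

**Remark 1.** The condition number does not determine the sample complexity. For $D=\mathrm{diag}(1/\kappa,1,\dots,1)$, Theorem 3 gives $m^*\asymp s(1+q\log(ed/s))$ for every $\kappa$, whereas (4) and (5) become vacuous as $\kappa$ grows.

Nothing is lost on general frames. Apply Lemma 3 with $\Psi=\sigma_{\min}(D)D^+$, $\pi_i=1$ and $W=s\kappa^{2q/(2-q)}$. If $W\le n$, Theorem 2(a) then gives (3) from $CW(1+q\log(en/W))$ measurements. This includes (5) up to constants.

The second family lies outside the scope of [1, 5], because its operators have a kernel.

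**Theorem 4.** *Let $D\in\mathbb R^{(d-r)\times d}$ be the difference operator of order $r\ge1$. For $C_r\le s\le d$ and all $0<q\le1$,*
$$m^*\asymp_r\ s\,(d/s)^{\vartheta},\qquad\vartheta=\frac{q(2r-1)}{2+2q(r-1)} .$$
*The same order of measurements gives the bounds (3).*

*Proof.* Constants may depend on $r$. Put $M=s(d/s)^\vartheta$ and $\ell=d/M\ge1$. The choice of $\vartheta$ means that
$$s^{1-q/2}\,\ell^{\,q(r-1/2)}=M^{1-q/2}. \tag{15}$$
We have $\sigma_{\max}(D)\le2^r$, and $D$ has $\lfloor s/(r+1)\rfloor$ rows with disjoint supports. So $G_s\asymp s^{1-q/2}$. By Corollary 2 and Theorem 2(a), it suffices to prove that $H(As^{1-q/2})\asymp_AM$ for each fixed $A>0$ and all $s\ge C_{r,A}$. Write $K=K(As^{1-q/2})$.

*Lower bound.* Let $\varphi$ be the $r$-fold convolution of the indicator of $\lceil\ell\rceil$ consecutive integers. Its support has length at most $r\lceil\ell\rceil$ and its entries sum to $\lceil\ell\rceil^r$, so $\|\varphi\|_2\ge\ell^{r-1/2}/\sqrt r$. The nonzero entries of its $r$-th difference are $\pm\binom rj$, and their $q$-th powers in modulus sum to at most $2^r$.

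For $\theta\le1/(2r)$, place $\lfloor\theta M\rfloor$ disjoint translates of $\varphi$ in $\{1,\dots,d\}$. By subadditivity, Hölder's inequality and (15), every unit vector in their span has
$$f\le2^r\sqrt r\,\ell^{-q(r-1/2)}(\theta M)^{1-q/2}\le2^r\sqrt{r\theta}\;s^{1-q/2}.$$
For small $\theta$, (9) gives $H(As^{1-q/2})\ge6\lfloor\theta M\rfloor$.

*Local approximation.* For the upper bound we may assume that $A\ge1$. Fix $x\in K$. For an interval $I$, let $\mathrm{err}(I)$ be the $\ell_2(I)$ distance from $x$ to the polynomials of degree less than $r$. Extend $Dx$ by zeros and put
$$p(I)=Ms^{q/2-1}\sum_{j\in I}|(Dx)_j|^q .$$
The function $p$ is additive and has total mass at most $AM$.

Subtracting the polynomial that matches the first $r$ values on $I$ and summing $r$ times gives $\mathrm{err}(I)\le|I|^{r-1/2}\|(Dx)_I\|_1$. By (15) and $\|\cdot\|_1\le\|\cdot\|_q$,
$$\big(\sqrt M\,\mathrm{err}(I)\big)^q\le(|I|/\ell)^{q/2}\,p(I)\qquad(|I|\le\ell). \tag{16}$$

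Let $\ell_0$ be the power of two in $(\ell/2,\ell]$. At level $i\ge0$, divide $\{1,\dots,d\}$ into consecutive cells of length $2^{-i}\ell_0$, the last one possibly shorter. There are at most $3M2^i$ cells at level $i$. The final level consists of singletons.

*Width.* Let $Q_i$ be the orthogonal projection onto the piecewise polynomials of degree less than $r$ at level $i$. On a cell $I$ of level $i$, the vector $(Q_{i+1}-Q_i)x$ lies in a fixed space of dimension at most $r$ and has norm $n_I\le\mathrm{err}(I)$. Since $\sum_In_I^2\le1$, Hölder's inequality and (16) give
$$\sum_In_I\le\Big(\sum_In_I^q\Big)^{1/(2-q)}\le A\,2^{-iq/4}\sqrt M .$$

For $\lambda\ge0$, the set $\{z\in\mathbb R^N:\|z\|_2\le1,\ \|z\|_1\le R\}$ has width at most $\lambda R+\sqrt Ne^{-\lambda^2/4}$. To see this, truncate the Gaussian coordinates at $\lambda$ and use $\mathbb E(|g_1|-\lambda)_+^2\le e^{-\lambda^2/2}$.

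Apply this bound at level $i$ with $\lambda=2\sqrt i$, in orthonormal bases of the spaces on the cells. Adding the contribution of $Q_0$ gives
$$w(K)\le C_A\sqrt M\Big(1+\sum_{i\ge0}\big(\sqrt i\,2^{-iq/4}+2^{i/2}e^{-i}\big)\Big)\le C_Aq^{-3/2}\sqrt M .$$
Since $\eta^2\le q^3$, we obtain $\eta^2w(K)^2\le C_AM$.

*Packing.* Put $A'=3+2Ae^6$, $\theta=1/(16A')$ and $a=\theta\eta^2$, so that $a^{-q}\le e^6/\theta$. Start from level zero. Replace a cell $I$ of a non-final level $i$ by its children whenever $2^{-iq/2}p(I)>a^q$. At most $2^{-iq/2}AMa^{-q}$ cells are replaced at level $i$. So the process inspects at most $C_AM/q$ cells in all.

Next, inside each cell of level zero, merge the remaining cells from left to right as long as their total $p$-mass stays at most $a^q$. Two consecutive intervals produced inside the same cell have total mass greater than $a^q$. Hence at most $3M+2AMa^{-q}\le A'M/\theta$ intervals remain.

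Each interval is an unsplit cell or has $p$-mass at most $a^q$. By (16), and since singletons have no error, each has $\mathrm{err}\le a/\sqrt M$. Thus $x$ is within $a\sqrt{A'/\theta}=\eta^2/4$ of a space of piecewise polynomials of dimension at most $C_AM$.

This space is determined by at most $C_AM/q$ binary decisions to split or merge. By (14), $q\log P(K,\eta^2)\le C_AM$. ∎

Theorem 4 can be solved for $s$. With $m\le d$ measurements, the largest recoverable value of $\|D\beta\|_0$ has order
$$d\,(m/d)^{\frac{2+2q(r-1)}{2-q}},$$
provided that this quantity exceeds a constant depending on $r$. For total variation ($r=1$), it is $m^2/d$ at $q=1$ and $m^{4/3}/d^{1/3}$ at $q=1/2$. For each fixed order $r$, it becomes proportional to $m$ once $q\le1/\log d$.

## 5 Conclusion

Stable $\ell_q$-analysis recovery requires neither full column rank nor a bounded condition number. For every operator, the function $H$ controls the Gaussian sample complexity and the optimal approximation bound from both sides, with constants independent of $q$. For diagonal operators and finite differences it gives the exact order of the sample complexity throughout $0<q\le1$. The constants have not been optimized, and the lower bounds are specific to Gaussian measurements. The cost of solving (2) for $q<1$ is not addressed here.
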